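\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{A short proof of convergence for semi-cooperative strategies in the repeated prisoner's dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We study the repeated prisoner's dilemma with payoffs $(2,2)$, $(0,3)$, $(3,0)$, $(1,1)$. A semi-cooperative strategy depends on a positive tolerance and on a point of the $\beta$-core other than its two end points. S.~Plaskacz and J.~Zwierzchowska proved that the average payoffs converge whenever both players use such strategies, and they described the limit. We give a short, self-contained proof of their theorem, valid for all such points, all positive tolerances and all initial averages. In terms of frequencies of cooperation, each player compares his own frequency with a nondecreasing concave function of the opponent's frequency. This gives inequalities between upper and lower limits, and concavity forces these limits to coincide. The convergence argument does not depend on the relative position of the two points.

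\section{Introduction}

By results of R.~Aumann \cite{Au59,Au61}, payoffs from the $\beta$-core of a game can be sustained by strong equilibria when the game is repeated. This presupposes that all players aim at the same payoff. S.~Plaskacz and J.~Zwierzchowska \cite{PZ} asked what happens when the aims differ. They gave an answer for the prisoner's dilemma (PD) whose vector payoff $u$ is
\begin{equation}\label{PD}
\begin{array}{c|c|c}
 & C & D\\ \hline
C & (2,2) & (0,3)\\ \hline
D & (3,0) & (1,1)
\end{array}
\end{equation}
Player 1 selects a row and player 2 a column; $C$ stands for cooperation and $D$ for defection.

As in the work of S.~Smale \cite{Sm}, the players react only to the current average payoff $\bar x_t$. Suppose that they use the semi-cooperative strategies of \cite{PZ}, with tolerances $\varepsilon_1,\varepsilon_2>0$ and with points $a,b$ of the $\beta$-core different from its end points. The main theorem of that paper \cite[Theorem 4.2]{PZ} says that, from any initial point,
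\begin{equation}\label{limit}
\lim_{t\to\infty}\bar x_t=\left\{
\begin{array}{ll}
a & \mbox{if } a_1=b_1,\\
(2,2) & \mbox{if } a_1\le 2\le b_1,\\
b & \mbox{if } a_1<b_1\le 2,\\
a & \mbox{if } 2\le a_1<b_1,\\
y^{\varepsilon_1,\varepsilon_2} & \mbox{if } b_1<a_1,
\end{array}\right.
\end{equation}
where $y^{\varepsilon_1,\varepsilon_2}\to(1,1)$ as $\varepsilon_1,\varepsilon_2\to0$. The original proof, the only one known to us, starts from Blackwell's approachability theorem \cite{Bl}. It develops three lemmas on invariant, absorbing and escape sets, and then builds different families of neighbourhoods for different positions of $a$ and $b$.

Our purpose is to prove the same result (Theorem \ref{main}) without these constructions. We replace the average payoffs by the players' frequencies of cooperation $p$ and $q$. Then player 1 pushes $p$ towards $F(q)$ and player 2 pushes $q$ towards $G(p)$, where $F$ and $G$ are nondecreasing and concave. A single argument about real sequences shows that the frequencies tend to the only nonzero solution of
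\begin{equation}\label{fix}
p=F(q),\qquad q=G(p).
\end{equation}
The first four lines of (\ref{limit}) become one statement: if $a_1\le b_1$, each player cooperates in the limit with the frequency prescribed for him by his own point.

The closest earlier work is that of E.~Akin \cite{Ak}. He showed that a player who switches actions along a suitable straight line confines the limit points of the averages to that line \cite[Corollary 2.8]{Ak}, so that two crossing lines determine the limit. In Section 4 of \cite{Ak} he passes from lines to separation paths. The idea of looking for the limit at an intersection of switching curves comes from there. In our case the curves are broken lines which meet twice, and the intersection at the payoff $(1,1)$ has to be excluded. Monotonicity in the coordinates $(p,q)$ lets us do without a theory of such paths.

The other ingredients are also classical. The change of coordinates rests on the additivity of (\ref{PD}), known as equal gains from switching \cite{NS}. Comparison of upper and lower limits is a standard device for monotone systems. The use of concavity to single out a positive equilibrium is familiar from M.~A.~Krasnosel'skii \cite{Kr} and H.~L.~Smith \cite{Smi}. What we add is the observation that semi-cooperative strategies have this structure, and the resulting proof. No result of the cited papers is assumed below.

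\section{Smale's memory strategies and frequencies of cooperation}

In this section we recall Smale's model and rewrite it in new coordinates.

Let $\mathfrak S$ be the convex hull of the four payoffs in (\ref{PD}). A \emph{strategy profile} is a pair $s=(s_1,s_2)$ of maps $\mathfrak S\to\{C,D\}$, called \emph{memory strategies}. A \emph{trajectory} of $s$ is a sequence $(\bar x_t)_{t\ge t_0}$, with arbitrary $t_0\ge1$ and $\bar x_{t_0}\in\mathfrak S$, such that
\[
(t+1)\bar x_{t+1}=t\bar x_t+u(s(\bar x_t)).
\]

Identify $C$ with $1$ and $D$ with $0$. Then $u$ is the restriction to $\{0,1\}^2$ of the affine bijection
\[
\Phi:[0,1]^2\to\mathfrak S,\qquad \Phi(p,q)=(1-p+2q,\;1+2p-q).
\]
Given a trajectory, write $\bar x_t=\Phi(p_t,q_t)$ and $s(\bar x_t)=(\sigma_t,\tau_t)\in\{0,1\}^2$. As $\Phi^{-1}$ preserves convex combinations,
\[
(t+1)p_{t+1}=tp_t+\sigma_t,\qquad (t+1)q_{t+1}=tq_t+\tau_t.
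\]
We call $p_t$ and $q_t$ the \emph{frequencies of cooperation}. Their advantage over the payoffs is that each of them is moved by the action of one player only.

\section{Dynamical systems generated by concave thresholds}

We need one well-known fact about averages; compare \cite[Lemma 2.3]{Ak} and \cite[Corollary 3.3]{PZ}.

\begin{Lemma}\label{mean}
Let $\gamma\in\mathbb R$, and let real sequences $(z_t)$, $(w_t)$ satisfy $(t+1)z_{t+1}=tz_t+w_t$, with $(w_t)$ bounded.
\begin{enumerate}
\item If $z_t>\gamma$ implies $w_t\le\gamma$ for all large $t$, then $\limsup z_t\le\gamma$.
\item If $z_t<\gamma$ implies $w_t\ge\gamma$ for all large $t$, then $\liminf z_t\ge\gamma$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $Z_t=t(z_t-\gamma)$, so that $Z_{t+1}=Z_t+w_t-\gamma$. In part 1, for large $t$, we have $Z_{t+1}\le Z_t$ if $Z_t>0$, and $Z_{t+1}\le\sup_k|w_k-\gamma|$ otherwise. Hence $(Z_t)$ is bounded above, and we divide by $t$. Part 2 follows by changing signs.
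\end{proof}

\begin{Definition}
A profile $s$ has \emph{thresholds} $F,G:[0,1]\to[0,1]$ if, at every point $\Phi(p,q)$,
\begin{itemize}
\item player 1 cooperates when $p<F(q)$ and defects when $p>F(q)$;
\item player 2 cooperates when $q<G(p)$ and defects when $q>G(p)$;
\item at least one player cooperates when $p=q=0$.
\end{itemize}
\end{Definition}

\begin{Proposition}\label{conv}
Let $s$ have continuous, nondecreasing, concave thresholds $F,G$ such that $F(z)>z$ and $G(z)>z$ for all small $z>0$. Then {\rm(\ref{fix})} has exactly one solution $(p^*,q^*)$ with $p^*>0$, and every trajectory of $s$ converges to $\Phi(p^*,q^*)$.
\end{Proposition}

\begin{proof}
Take any trajectory. Denote by $p^-,q^-$ the lower limits and by $p^+,q^+$ the upper limits of $(p_t)$, $(q_t)$. Choose $\delta\in(0,\frac13]$ such that $F(z)>z$ and $G(z)>z$ on $(0,3\delta]$.

\smallskip
\emph{Step 1: $p^->0$.} If $p_t+q_t<3\delta$, then somebody cooperates. For $p_t=q_t=0$ this is assumed. Otherwise let, say, $p_t\le q_t$; then $0<q_t<3\delta$, so $p_t\le q_t<F(q_t)$. Thus $p_t+q_t<3\delta$ implies $\sigma_t+\tau_t\ge1\ge3\delta$, and Lemma \ref{mean} gives\footnote{The total payoff, which equals $2+p_t+q_t$, is used in a similar way in Akin's proof of Smale's theorem \cite[Theorem 3.6]{Ak}.}
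\[
\liminf\,(p_t+q_t)\ge3\delta.
\]
Consequently, for large $t$, the inequality $p_t<\delta$ implies $q_t>\delta$, hence $p_t<\delta<F(\delta)\le F(q_t)$, hence $\sigma_t=1$. By Lemma \ref{mean} again, $p^-\ge\delta$.

\smallskip
\emph{Step 2: comparison of the limits.} We claim that
\begin{equation}\label{squeeze}
F(q^-)\le p^-\le p^+\le F(q^+),\qquad G(p^-)\le q^-\le q^+\le G(p^+).
\end{equation}
Let $\gamma>F(q^+)$. Since $F$ is continuous and nondecreasing, $F(q_t)<\gamma$ for large $t$, and then $p_t>\gamma$ implies $\sigma_t=0\le\gamma$. Lemma \ref{mean} yields $p^+\le\gamma$. Likewise, if $\gamma<F(q^-)$, then for large $t$ the inequality $p_t<\gamma$ implies $\sigma_t=1\ge\gamma$, so $p^-\ge\gamma$. This proves the first chain in (\ref{squeeze}), and the second is symmetric.

\smallskip
\emph{Step 3: concavity.} The function $h(z)=F(G(z))-z$ is concave, because $F,G$ are concave and $F$ is nondecreasing. On $(0,3\delta]$ we have $h(z)\ge F(z)-z>0$. It follows that
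\begin{equation}\label{cross}
0<z<z'\le1\ \mbox{ and }\ h(z')\ge0\quad\Longrightarrow\quad h(z)>0,
\end{equation}
since $z$ lies strictly between a point where $h$ is positive and $z'$.

By (\ref{squeeze}) and the monotonicity of $F$, we have $h(p^-)\le0\le h(p^+)$. As $p^->0$, (\ref{cross}) rules out $p^-<p^+$. So $(p_t)$ has a positive limit. Now (\ref{squeeze}) shows that $(q_t)$ converges too, and that the two limits solve (\ref{fix}). Finally, every solution of (\ref{fix}) satisfies $h(p)=0$ and $q=G(p)$, and by (\ref{cross}) the function $h$ has at most one positive zero.
\end{proof}

\section{Limits for semi-cooperative strategies}

In this section we recall the strategies of \cite{PZ}, find their thresholds and deduce the main theorem.

The set of $\beta$-core payoffs of (\ref{PD}), with the end points $(1,2.5)$ and $(2.5,1)$ removed, is
\[
\mathcal B=\{(2r,3-r):\tfrac12<r\le1\}\cup\{(3-r,2r):\tfrac12<r\le1\}.
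\]
These are the points $\Phi(1,r)$ and $\Phi(r,1)$. Thus each $v\in\mathcal B$ equals $\Phi(p_v,q_v)$, where
\begin{equation}\label{core}
p_v=\min\{1,\,3-v_1\},\qquad q_v=\min\{1,\,v_1/2\}.
\end{equation}
Both numbers exceed $\frac12$, at least one of them is $1$, and $p_v/q_v$ is strictly decreasing in $v_1$.

Put $e=(1,1)$. For $v\in\mathcal B$ let $\ell_v$ be the line through $e$ and $v$. Let $T_1(v)$ consist of the points of $\mathfrak S$ on or below $\ell_v$, and $T_2(v)$ of those on or above it. For $\varepsilon>0$, the \emph{semi-cooperative strategy} $s_i^{v,\varepsilon}$ of player $i$ prescribes $C$ exactly on the set $K_i(v,\varepsilon)$, where
\begin{align*}
K_1(v,\varepsilon)&=\{x\in\mathfrak S:\ x_1\ge1,\ x_2\le v_2,\ \operatorname{dist}(x,T_1(v))<\varepsilon\},\\
K_2(v,\varepsilon)&=\{x\in\mathfrak S:\ x_2\ge1,\ x_1\le v_1,\ \operatorname{dist}(x,T_2(v))<\varepsilon\}.
\end{align*}
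The distance is Euclidean. All results below hold, with the same proofs, if $<\varepsilon$ is replaced by $\le\varepsilon$.

\begin{Lemma}\label{thr}
Let $a,b\in\mathcal B$ and $\varepsilon_1,\varepsilon_2>0$. The profile $(s_1^{a,\varepsilon_1},s_2^{b,\varepsilon_2})$ has thresholds
\begin{align*}
F(q)&=\min\Bigl\{1,\ 2q,\ \frac{q+a_2-1}{2},\ \lambda q+\eta_1\Bigr\},&
\lambda&=\frac{p_a}{q_a},& \eta_1&=\frac{\varepsilon_1|a-e|}{3q_a},\\
G(p)&=\min\Bigl\{1,\ 2p,\ \frac{p+b_1-1}{2},\ \mu p+\eta_2\Bigr\},&
\mu&=\frac{q_b}{p_b},& \eta_2&=\frac{\varepsilon_2|b-e|}{3p_b}.
\end{align*}
Moreover, $F(q_a)=p_a$ and $G(p_b)=q_b$.
\end{Lemma}

\begin{proof}
Both players cooperate at $\Phi(0,0)=e$. Exchanging $x_1$ and $x_2$ exchanges $p$ and $q$, so it is enough to treat player 1.

For $x=\Phi(p,q)$, the conditions $x_1\ge1$ and $x_2\le a_2$ read $p\le2q$ and $p\le(q+a_2-1)/2$. Suppose that they hold. The signed distance from $x$ to $\ell_a$, taken positive above the line, is
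\[
\rho=\frac{(a_1-1)(x_2-1)-(a_2-1)(x_1-1)}{|a-e|}=\frac{3q_a(p-\lambda q)}{|a-e|}.
\]
If $\rho\le0$, then $x\in T_1(a)$. If $\rho>0$, then $x$ lies in the right triangle with vertices $e$, $(1,a_2)$, $a$. Its orthogonal projection onto $\ell_a$ then belongs to the hypotenuse $[e,a]\subset T_1(a)$, so $\operatorname{dist}(x,T_1(a))=\rho$. In both cases the third condition in $K_1(a,\varepsilon_1)$ is equivalent to $\rho<\varepsilon_1$, that is, to $p<\lambda q+\eta_1$.

Hence all three conditions hold when $p<F(q)$. Since $p\le1$, one of them fails when $p>F(q)$. Lastly, $F(q_a)=\min\{1,\,2q_a,\,p_a,\,p_a+\eta_1\}=p_a$.
\end{proof}

\begin{Theorem}[Plaskacz and Zwierzchowska]\label{main}
Let $a,b\in\mathcal B$ and $\varepsilon_1,\varepsilon_2>0$. Every trajectory of the profile $(s_1^{a,\varepsilon_1},s_2^{b,\varepsilon_2})$ converges, and its limit is given by {\rm(\ref{limit})}. For $b_1<a_1$, the point $y^{\varepsilon_1,\varepsilon_2}\in\mathfrak S$ does not depend on the trajectory, and it tends to $(1,1)$ as $\varepsilon_1,\varepsilon_2\to0$ with $a,b$ fixed.
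\end{Theorem}

\begin{proof}
The thresholds in Lemma \ref{thr} are minima of finitely many nondecreasing affine functions, so they are continuous, nondecreasing and concave. Since $a_2,b_1>1$ and $\eta_1,\eta_2>0$, we have $F(z)=G(z)=2z$ for small $z$. By Proposition \ref{conv}, every trajectory converges to $\Phi(p^*,q^*)$, where $(p^*,q^*)$ is the only solution of (\ref{fix}) with $p^*>0$. It remains to locate this solution.

Let $a_1\le b_1$. By (\ref{core}), $q_a\le q_b$ and $p_b\le p_a$. If $q_a=q_b$, then $F(q_b)=p_a$ by Lemma \ref{thr}. If $q_a<q_b$, then $q_a<1$, so $1=p_a=F(q_a)\le F(q_b)\le1$, and again $F(q_b)=p_a$. Symmetrically, $G(p_a)=q_b$. Therefore
\[
\lim_{t\to\infty}\bar x_t=\Phi(p_a,q_b).
\]
By (\ref{core}), this point is $a$ if $a_1=b_1$ or $a_1\ge2$ (then $q_b=q_a$). It is $b$ if $b_1\le2$ (then $p_a=p_b$), and it is $(2,2)$ if $a_1\le2\le b_1$ (then $p_a=q_b=1$). These are the first four lines of (\ref{limit}).

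Let $b_1<a_1$. Then $p_a/q_a<p_b/q_b$, that is, $\lambda\mu<1$. From $p^*\le\lambda q^*+\eta_1$ and $q^*\le\mu p^*+\eta_2$ we get
\begin{equation}\label{bound}
0\le p^*\le\frac{\eta_1+\lambda\eta_2}{1-\lambda\mu},\qquad
0\le q^*\le\frac{\eta_2+\mu\eta_1}{1-\lambda\mu}.
\end{equation}
Thus $y^{\varepsilon_1,\varepsilon_2}:=\Phi(p^*,q^*)$ tends to $\Phi(0,0)=(1,1)$ as $\varepsilon_1,\varepsilon_2\to0$.
\end{proof}

\begin{Remark}
For $b_1<a_1$ and small tolerances, the upper bounds $\hat p,\hat q$ in (\ref{bound}) give the limit exactly. Indeed, $\hat p=\lambda\hat q+\eta_1$ and $\hat q=\mu\hat p+\eta_2$. Since $\lambda,\mu\in(\frac12,2)$, also $\hat p\le2\hat q$ and $\hat q\le2\hat p$. So $(\hat p,\hat q)$ solves (\ref{fix}) as soon as $\hat p\le(a_2-1)/2$ and $\hat q\le(b_1-1)/2$. In this range $y^{\varepsilon_1,\varepsilon_2}=\Phi(\hat p,\hat q)$ is the point lying at distance $\varepsilon_1$ above $\ell_a$ and at distance $\varepsilon_2$ below $\ell_b$.
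\end{Remark}

\end{document}
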